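# The Price of Positivity in Estimating the Functional ∫γ(x)f²(x)dx

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate of $\int\gamma f^2$ is called positive if it integrates $\gamma$ against a nonnegative random measure that does not depend on $\gamma$. Substituting one estimate of $f$ for all weights always gives a positive estimate. Let the density $f$ on $[0,1]$ be bounded away from zero and Hölder of order $s\in(0,1]$. Let $\gamma$ range over a Hölder ball of order $t\in[0,1]$, where $t=0$ means bounded and measurable. For independent observations, we prove that the minimax rate among all positive estimates is $n^{-\rho}$, where

$$\rho=\min\Big\{\frac12,\ \frac{4s}{4s+1},\ \frac{2(s+t)(2t+1)}{2s+4t+1}\Big\}.$$

The third exponent is due to positivity alone. For uniformly mixing sequences with $\sum\varphi^{1/2}(j)$ bounded, the same minimax rate holds up to a logarithmic factor, and without that factor when $t=0$.

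AMS Subject Classification: 62G05, 62C20

Keywords: Quadratic functional, plug-in estimate, positivity, minimax rate, uniform mixing.

## 1. Introduction

Let $X_1,X_2,\dots$ be a stationary sequence whose terms have density $f$ on $[0,1]$. For a bounded measurable weight $\gamma$, put

$$\theta(\gamma)=\int\gamma(x)f^2(x)\,dx. \tag{1.1}$$

Abdulal [1] studies, under uniform mixing, the consistency of

$$\theta_n(\gamma)=\int\gamma(x)f_n^2(x)\,dx, \tag{1.2}$$

where $f_n$ is a kernel estimate. One $f_n$ serves for every weight. Thus (1.2), like (1.1), is additive in $\gamma$ and is nonnegative when $\gamma$ is.

We call an estimate *positive* if it has the form

$$\mu_n(\gamma)=\int\gamma\,d\mu_n, \tag{1.3}$$

where $\mu_n$ is a finite nonnegative measure computed from $X_1,\dots,X_n$, possibly with randomization, but without reference to $\gamma$. This covers (1.2) for any square integrable $f_n$, which need not be a density. With a nonnegative kernel, it also covers $n^{-1}\sum\gamma(X_i)f_n(X_i)$ and the versions of both estimates with diagonal terms deleted. We ask how accurate a positive estimate can be.

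For $0\le u\le1$ let

$$\|g\|_u=\sup_x|g(x)|+\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^u}.$$

Fix $0<s\le1$, $0\le t\le1$ and $L>1$. Let $\mathcal F$ be the set of densities with $f\ge1/L$ and $\|f\|_s\le L$. Let $\Gamma_t$ be the set of measurable $\gamma$ with $\|\gamma\|_t\le1$. Define

$$\alpha=\min\Big\{\frac12,\frac{4s}{4s+1}\Big\},\qquad \beta=\beta(s,t)=\frac{2(s+t)(2t+1)}{2s+4t+1}. \tag{1.4}$$

If signed measures are allowed in (1.3), the minimax rate is $n^{-\alpha}$ for every $t$. This is recalled in Section 2.

First, in Section 3, we show that no positive estimate improves on $n^{-\beta}$, even for independent observations. The reason is that a positive estimate must put a substantial part of its mass where two observations nearly coincide. Such places are scarce, and a measure concentrated on them is a poor quadrature rule. For $s<1/2$, we also prove a version of this bound for a fixed density and a fixed weight.

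Second, in Section 4, we settle the case $t=0$ under uniform mixing with $\sum\varphi^{1/2}(j)$ bounded. The rate $n^{-1/2}$ then requires $s\ge1/2$, in place of $s\ge1/4$.

Third, in Section 5, we construct for independent observations a positive estimate with the optimal rate $n^{-\min(\alpha,\beta)}$, for all $s$ and $t$. In that setting the rate $n^{-1/2}$ is attainable exactly when

$$s\ge\tfrac14\qquad\text{and}\qquad 2s+8t(s+t)\ge1. \tag{1.5}$$

For example, if $s=1/4$, the best rate is $n^{-1/3}$ at $t=0$ and first reaches $n^{-1/2}$ at $t=(\sqrt5-1)/8$.

Finally, in Section 6, we obtain the same upper bound under the above mixing condition, up to a logarithmic factor. No joint densities are assumed to exist.

The exponent $\alpha$ is due to Bickel and Ritov [3]; see also Birgé and Massart [6]. Laurent [12] attained it for bounded weights by an estimate that corresponds to a signed measure. For $\gamma=1$, Giné and Nickl [8] attained it by the diagonal-free kernel estimate of Hall and Marron [10]. McGrath and Mukherjee [13] give lower bounds for particular wavelet plug-in estimates of a related functional.

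The closest limitations on whole classes of plug-in rules are those of Bickel and Ritov [4] and Han [11]. The former concerns linear functionals of an estimate that must also be rate optimal for $f$. The latter concerns symmetric properties of discrete distributions. We borrow from them the device of letting the functional depend on the unknown distribution, but we require no accuracy for $f$ itself. We also use the ideas behind the rate $N^{-t-1/2}$ for randomized quadrature with $N$ nodes, namely random signs (Bakhvalov [2]) and one node per cell (Haber [9]). To our knowledge, neither the restriction (1.3) nor the exponent $\beta$ has been studied before.

## 2. Preliminaries

The uniform mixing coefficient $\varphi(j)$ is the supremum of $|P(E'\mid E)-P(E')|$ over $i\ge1$, events $E\in\sigma(X_1,\dots,X_i)$ of positive probability, and events $E'\in\sigma(X_l:l\ge i+j)$. For $A\ge1$, let $\mathcal P(A)$ be the class of stationary sequences with marginal density in $\mathcal F$ and

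$$1+4\sum_{j\ge1}\varphi^{1/2}(j)\le A. \tag{2.1}$$

Thus $\mathcal P(1)$ consists of the independent sequences. The quantity to be determined is

$$R_n(A)=\inf_{\mu_n\ \mathrm{positive}}\ \sup_{\mathcal P(A)}\ \sup_{\gamma\in\Gamma_t}E|\mu_n(\gamma)-\theta(\gamma)|. \tag{2.2}$$

Estimates, and the positive constants $c,C$, may depend on $s,t,L,A$. We always take $n$ sufficiently large. A *stretch* is a set of consecutive observations. The *$k$-cells* are the $k$ equal intervals partitioning $[0,1]$. We write $\Pi_kg$ for the step function obtained by averaging $g$ over each $k$-cell, and put $\bar f_k=\Pi_kf$.

**Lemma 2.1.** Assume (2.1), and let $S=\sum_{i=1}^m g(X_i)$.

(a) $\operatorname{Var}S\le Am\,Eg^2(X_1)$.

(b) If $B$ stretches are separated from one another by at least $m$ observations, their joint law is within total variation distance $BA^2/m^2$ of the product of their laws.

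(c) If $0\le g\le b$, then $P\{S>\ell(4ES+Ab)\}\le2^{-\ell}$ for $\ell=1,2,\dots$.

**Proof.** Part (a) follows from the inequality $|\operatorname{Cov}(g(X_1),g(X_{1+j}))|\le2\varphi^{1/2}(j)Eg^2(X_1)$; see [5, pp. 170–171].

Since $\varphi$ is nonincreasing, (2.1) gives $\varphi(m)\le A^2/(16m^2)$. The total variation distance from independence of a past and a future at distance $m$ is at most $\varphi(m)$; see [7]. Induction gives (b).

Part (c) is a stopping argument of the kind used by Peligrad [14]. Put $q=\lceil A/2\rceil\le A$, so that $\varphi(q)\le1/4$. Suppose the partial sums first exceed $x\ge0$ at time $i$. Then $S>x+4ES+Ab$ requires $\sum_{l=i+q}^m g(X_l)>4ES$. By Markov's inequality and the definition of $\varphi$, this has conditional probability at most $1/2$. Hence $P(S>x+4ES+Ab)\le P(S>x)/2$, and we iterate. ∎

**Lemma 2.2.** Take two independent copies $(X_i')$ and $(X_i'')$ of a stretch of length $m$ from a sequence in $\mathcal P(A)$. Let $f',f''$ be their histogram densities on the $k$-cells. For bounded $g$, put $U(g)=m^{-1}\sum_i g(X_i'')f'(X_i'')$. Then

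$$EU(g)=\int gf\bar f_k,\qquad \operatorname{Var}U(g)\le C\Big(\frac1m+\frac k{m^2}\Big)\int g^2.$$

In particular, the nonnegative measure $V(dx)=f'(x)f''(x)\,dx$ has total mass at most $k$ and satisfies

$$EV(\gamma)=\int\gamma\bar f_k^{\,2},\qquad \operatorname{Var}V(\gamma)\le C\Big(\frac1m+\frac k{m^2}\Big)\int\gamma^2. \tag{2.3}$$

**Proof.** Let $P',P''$ be the two empirical measures, and let $P$ be the marginal law. Then

$$U(g)-\int gf\bar f_k=(P''-P)(gf')+(P'-P)(\Pi_k(gf)).$$

Both terms have mean zero. Apply Lemma 2.1(a) to each, conditioning on $f'$ in the first. The same lemma gives $Ef'(x)^2\le L^2+ALk/m$, and the variance bound follows. Finally, $f'\le k$ and $V(\gamma)=U(\Pi_k\gamma)$. ∎

We call $V$ the *pair measure of resolution $k$* of the two stretches.

**Lemma 2.3.** If $f\in\mathcal F$ and $I$ is a union of $k$-cells $J$, then

$$\Big|\int_I\gamma(f^2-\bar f_k^{\,2})\Big|\le C|I|\Big(k^{-2s}\sup_I|\gamma|+k^{-s}\max_{J\subset I}\operatorname{osc}_J\gamma\Big).$$

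**Proof.** Write $f^2-\bar f_k^{\,2}=(f-\bar f_k)^2+2\bar f_k(f-\bar f_k)$. We have $|f-\bar f_k|\le Lk^{-s}$, and the second term integrates to zero on every $J$. ∎

The lower bounds use the following densities. Fix a Lipschitz function $\psi$ on $[0,1]$ with

$$\psi(0)=0,\qquad \psi(1-x)=-\psi(x),\qquad |\psi|\le1,\qquad \kappa:=\int\psi^2\ge\tfrac34.$$

Let $\psi_j(x)=\psi(kx-j+1)$ on the $j$-th $k$-cell $J_j$, and $\psi_j=0$ elsewhere. For $\omega\in\{-1,1\}^k$, put

$$w=\sum_j\omega_j\psi_j,\qquad f_\omega=1+\delta w. \tag{2.4}$$

There is a constant $C_0\ge3$ such that $\|w\|_u\le C_0k^u$ for all $u\in[0,1]$. Hence $f_\omega\in\mathcal F$ if $C_0\delta k^s\le1-1/L$. When $f=f_\omega$,

$$\theta(1)=1+\kappa\delta^2,\qquad \theta(\psi_j)=2\kappa\delta\omega_j/k,\qquad \theta(w)=2\kappa\delta. \tag{2.5}$$

The next lemma is the result of [3, 6, 12] in the form needed here.

**Lemma 2.4.** If the infimum in (2.2) is taken over signed measures, or over all estimates (which may depend on $\gamma$), its order is $n^{-\alpha}$. In particular, $R_n(A)\ge cn^{-\alpha}$.

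**Proof.** Take $k=\lceil n^{2/(4s+1)}\rceil$, and use the first and third of three stretches of length $\lfloor n/3\rfloor$. The estimate $U(2\gamma-\Pi_k\gamma)$ is given by a signed measure and is bounded by $3k$. By Lemma 2.1(b), treating the stretches as independent changes its risk by at most $Ck/n^2$. Its bias is then $-\int\gamma(f-\bar f_k)^2$, and Lemma 2.2 gives the upper bound.

For the lower bound, take independent observations and let $\omega$ be uniform. The likelihood ratio of the resulting mixture to the uniform law has second moment

$$E\Big(1+\frac{\kappa\delta^2}{k}\sum_j\omega_j\omega_j'\Big)^n\le\exp\frac{n^2\delta^4}{2k},$$

where $\omega'$ is an independent copy of $\omega$. This is bounded for the above $k$ with $\delta=ck^{-s}$, and also for $k=1$ with $\delta=cn^{-1/2}$. Apply Le Cam's method and (2.5), with $\gamma=1$ in the first case and $\gamma=\psi/C_0$ in the second. ∎

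## 3. A Lower Bound for Positive Estimates

**Theorem 3.1.** Suppose that

(i) the observations are independent, and

(ii) $s<1/2$ and $0<a\le1/2$.

Then there is $c=c(s,t,a)>0$ with the following property for all large $n$. For every positive estimate $\mu_n$, there are a density $f$ with $\|f-1\|_s\le a$ and a Lipschitz weight $\gamma\in\Gamma_t$ such that

$$P\{|\mu_n(\gamma)-\theta(\gamma)|>cn^{-\beta}\}>\tfrac1{30}. \tag{3.1}$$

**Proof.** Write $\mu=\mu_n$, $e(\gamma)=\mu(\gamma)-\theta(\gamma)$ and $\varepsilon=cn^{-\beta}$. Choose

$$k=\big\lceil n^{(4t+2)/(2s+4t+1)}\big\rceil,\qquad K=\lceil216n^2/k\rceil,\qquad \delta=ak^{-s}/C_0.$$

Since $s<1/2$, we have $K\le k$ for large $n$. Moreover,

$$\delta k^{-t}\asymp K^{-t-1/2}\asymp n^{-\beta}. \tag{3.2}$$

Suppose that (3.1) fails for every $f_\omega$ and every Lipschitz $\gamma\in\Gamma_t$. Draw $\omega$ uniformly, and then draw the sample from $f_\omega$. We reach a contradiction in three steps.

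**(1) An event of positive probability.** Let $h_l(x)=(1-|Kx-l|)_+$ for $0\le l\le K$. These functions sum to one, and $\|\sum\pm h_l\|_t\le C_0K^t$ for all choices of signs.

By assumption, each of the inequalities

$$|e(1)|\le\varepsilon,\qquad |e(w)|\le C_0k^t\varepsilon \tag{3.3}$$

fails with probability at most $1/30$. We claim that each of

$$\Big(\sum_je(\psi_j)^2\Big)^{1/2}\le2C_0k^t\varepsilon,\qquad \Big(\sum_le(h_l)^2\Big)^{1/2}\le2C_0K^t\varepsilon \tag{3.4}$$

fails with probability at most $8/45$. Indeed, let $\eta_j$ be new independent fair signs. For fixed numbers $x_j$, the Paley–Zygmund inequality gives

$$P\Big\{\Big|\sum\eta_jx_j\Big|\ge\tfrac12\Big(\sum x_j^2\Big)^{1/2}\Big\}\ge\tfrac3{16}.$$

For fixed signs, on the other hand, $|e(\sum\eta_j\psi_j)|>C_0k^t\varepsilon$ has probability at most $1/30$. Linearity of $e$ and Fubini's theorem give the bound $(16/3)/30=8/45$. The same argument applies to the $h_l$.

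Let $\nu_j$ be the number of observations in $J_j$. Given the sample and any randomization, the $\omega_j$ are independent, with means

$$\bar\omega_j=\tanh\Big(\sum_i\operatorname{artanh}(\delta\psi_j(X_i))\Big).$$

Since $\tanh$ is subadditive on $[0,\infty)$,

$$|\bar\omega_j|\le\delta\nu_j. \tag{3.5}$$

Put $S=\sum_j(\nu_j-1)_+^2$. Each $J_j$ has probability $1/k$, so $ES\le\sum_jE\nu_j(\nu_j-1)\le n^2/k$. By the conditional Chebyshev inequality and Markov's inequality, each of

$$\Big|\sum_j(\omega_j-\bar\omega_j)\mu(\psi_j)\Big|\le2\Big(\sum_j\mu(\psi_j)^2\Big)^{1/2},\qquad S\le\frac{4n^2}k \tag{3.6}$$

fails with probability at most $1/4$. As $2/30+16/45+1/2<1$, there is an outcome at which (3.3), (3.4) and (3.6) all hold. Fix such an outcome.

**(2) The measure must charge the coincidences.** Let $D(x)=(\nu_j-1)_+$ for $x\in J_j$. By (2.5) and (3.4),

$$\Big(\sum_j\mu(\psi_j)^2\Big)^{1/2}\le2C_0k^t\varepsilon+2\delta k^{-1/2}.$$

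Also $\mu(w)\ge3\delta/2-C_0k^t\varepsilon$, by (2.5) and (3.3). Hence (3.6) gives

$$\sum_j\bar\omega_j\mu(\psi_j)\ge\tfrac32\delta-5C_0k^t\varepsilon-4\delta k^{-1/2}.$$

Positivity implies $|\mu(\psi_j)|\le\mu(J_j)$. Therefore, by (3.5) and (3.3),

$$\sum_j\bar\omega_j\mu(\psi_j)\le\delta\sum_j\nu_j\mu(J_j)\le\delta\{1+\delta^2+\varepsilon+\mu(D)\}.$$

Comparing the last two displays and using (3.2), we get, for small $c$ and large $n$,

$$\mu(D)\ge\tfrac14. \tag{3.7}$$

**(3) The coincidences are too few.** Let $D_l$ be the maximum of $D$ on $\{h_l>0\}$. Each $k$-cell meets at most three of these sets, and the $D_l$ are integers. Thus

$$\sum_lD_l\le\sum_lD_l^2\le3S\le K/18.$$

We have $D\le\sum_lD_lh_l$. Also $\theta(h_l)\le9/(4K)$, because $f_\omega\le3/2$. Positivity, the Cauchy–Schwarz inequality and (3.4) now give

$$\mu(D)\le\sum_lD_l\theta(h_l)+\sum_lD_le(h_l)\le\tfrac18+C_0K^{t+1/2}\varepsilon.$$

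By (3.2), this contradicts (3.7) when $c$ is small. ∎

The inequality $\beta\ge1/2$ is equivalent to $2s+8t(s+t)\ge1$, so it holds whenever $s\ge1/2$. Lemma 2.4 and Theorem 3.1, with $a\le1-1/L$, therefore give for all $s,t,A$

$$R_n(A)\ge cn^{-\min(\alpha,\beta)}. \tag{3.8}$$

In Theorem 3.1 the pair $(f,\gamma)$ changes with $n$. We next remove this dependence. Give $\mathcal F$ the uniform metric, in which it is complete. Let $C^t$ be the Banach space of continuous functions with finite norm $\|\cdot\|_t$.

**Theorem 3.2.** Suppose that

(i) the observations are independent and $s<1/2$,

(ii) $\{\mu_n\}$ is any sequence of positive estimates, and

(iii) $0<\varepsilon_n=o(n^{-\beta})$.

Then the pairs $(f,\gamma)$ for which $(\mu_n(\gamma)-\theta(\gamma))/\varepsilon_n\to0$ in probability form a set of first category in $\mathcal F\times C^t$. In particular, if $\beta<1/2$, there is a fixed pair for which $\sqrt n\,(\mu_n(\gamma)-\theta(\gamma))$ is not bounded in probability.

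**Proof.** The function

$$q_n(f,\gamma)=E\min\{1,|\mu_n(\gamma)-\theta(\gamma)|/\varepsilon_n\}$$

is continuous, by dominated convergence. It is enough to show that, for every $M$, the closed set on which $\sup_{n\ge M}q_n\le1/60$ has empty interior.

Suppose it does not. Since $q_n$ is even and subadditive in $\gamma$, there are a nonempty open set $\mathcal U\subset\mathcal F$ and $r>0$ such that

$$P\{|\mu_n(\gamma)-\theta(\gamma)|>\varepsilon_n\}\le\tfrac1{30}\qquad(f\in\mathcal U,\ \|\gamma\|_t\le r,\ n\ge M). \tag{3.9}$$

The set $\mathcal U$ contains a smooth density $f_0$ with $\min f_0>1/L$ and $\|f_0\|_s<L$. To obtain one, convolve the even $2$-periodic extension of a member of $\mathcal U$ with a narrow, smooth, symmetric probability kernel. Then mix the result with a small multiple of the uniform density.

Let $F_0$ be the distribution function of $f_0$. To a density $\tilde f$ and a weight $\tilde\gamma$ associate

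$$f=f_0\cdot(\tilde f\circ F_0),\qquad \gamma=(\tilde\gamma\circ F_0)/f_0.$$

With constants depending on $f_0$,

$$\int\gamma f^2=\int\tilde\gamma\tilde f^2,\qquad \|f-f_0\|_s\le C\|\tilde f-1\|_s,\qquad \|\gamma\|_t\le C\|\tilde\gamma\|_t.$$

The map $F_0^{-1}$ turns a sample from $\tilde f$ into a sample from $f$. Thus $\tilde\gamma\mapsto\mu_n(\gamma)$ is a positive estimate for $\tilde f$. Apply Theorem 3.1 to it, with $a$ so small that $f\in\mathcal U$. After multiplication of the weight by $r/C$, the conclusion contradicts (3.9) for large $n$.

For the last assertion, choose $n^{-1/2}\ll\varepsilon_n\ll n^{-\beta}$ and apply Baire's theorem. ∎

## 4. Estimation for Bounded Measurable Weights

When $t=0$, it suffices to substitute the geometric mean of two histograms in (1.2).

**Theorem 4.1.** If $t=0$, then for every $A\ge1$

$$R_n(A)\asymp n^{-\min\{1/2,\ 2s/(2s+1)\}}.$$

**Proof.** The lower bound is (3.8). For the upper bound, take $k=\lceil n^{2/(2s+1)}\rceil$. Use the pair measure of resolution $k$ of the first and third of three stretches of length $\lfloor n/3\rfloor$. By Lemmas 2.3, 2.2 and 2.1(b), its risk is at most

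$$C\big(k^{-s}+n^{-1/2}+\sqrt k/n+k/n^2\big),$$

which has the stated order. ∎

## 5. Estimation for Hölder Weights

For $t>0$ we treat two tasks separately: deciding how much mass a cell receives, and deciding where in the cell to put it. Except in Theorems 5.3 and 6.2, we assume from now on that

$$t\le s,\qquad s+t\le\tfrac12. \tag{5.1}$$

For a positive integer $m\le n$, let $N=\lceil m^{4(s+t)/(2s+4t+1)}\rceil$. Then $N\le m$ and

$$(N/m^2)^{s+t}+N^{-t-1/2}\le Cm^{-\beta}. \tag{5.2}$$

The letter $I$ now denotes an $N$-cell. Given $f\in\mathcal F$ and $\gamma\in\Gamma_t$, let $\gamma^*$ equal $\int_I\gamma f^2/\int_If^2$ on each $I$, and put $\gamma^\circ=\gamma-\gamma^*$. Then

$$|\gamma^*|\le1,\qquad |\gamma^\circ|\le N^{-t},\qquad \int_I\gamma^\circ f^2=0.$$

Since $t\le s$, Lemma 2.3 gives, for every multiple $k$ of $N$,

$$\Big|\int_I\gamma^\circ\bar f_k^{\,2}\Big|\le CN^{-1}k^{-s-t}. \tag{5.3}$$

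**Lemma 5.1.** Suppose that random probability measures $Q_I$ on the cells $I$ satisfy the following conditions:

(i) they are computed from the last $\lfloor n/2\rfloor$ observations, possibly with randomization, and

(ii) for every sequence in $\mathcal P(A)$, every $\gamma\in\Gamma_t$ and all numbers $\tau_I\ge0$,

$$E\Big|\sum_I\tau_IQ_I(\gamma^\circ)\Big|\le C\Big(\frac N{m^2}\Big)^{s+t}\sum_I\tau_I+CN^{-t}\Big(\sum_I\tau_I^2\Big)^{1/2}. \tag{5.4}$$

Then $R_n(A)\le C(n^{-\alpha}+m^{-\beta})$.

**Proof.** Let $k_0$ be the least multiple of $N$ that is at least $n^{2/(4s+1)}$. Then $k_0^{-2s}\le n^{-\alpha}$ and $k_0/n^2\le2n^{-2\alpha}$. Divide the beginning of the sample into four stretches of length $\lfloor n/8\rfloor$. Let $V$ be the pair measure of resolution $k_0$ of the first and third. Our estimate is

$$\mu_n=\sum_IV(I)\,Q_I. \tag{5.5}$$

It is positive, with total mass at most $k_0$. By Lemma 2.1(b), at a cost of $Ck_0/n^2$ we may treat these two stretches and the last half of the sample as independent. Now

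$$\mu_n(\gamma)-\theta(\gamma)=\{V(\gamma^*)-\theta(\gamma^*)\}+\sum_IV(I)Q_I(\gamma^\circ).$$

The function $\gamma^*$ is constant on $k_0$-cells. Lemmas 2.2 and 2.3 therefore bound the expected absolute value of the first term by $Cn^{-\alpha}$. By (2.3),

$$E\sum_IV(I)\le L,\qquad E\sum_IV(I)^2\le C(N^{-1}+n^{-2\alpha}).$$

Apply (5.4) conditionally on $V$, and then use Jensen's inequality and (5.2). ∎

It remains to choose in each cell a location whose law is nearly proportional to $f^2$. A coincidence of two observations supplies one.

**Lemma 5.2.** If $A=1$, the conditions of Lemma 5.1 can be met with $m=\lfloor n/2\rfloor$.

**Proof.** Suppose that $\nu=\nu_I$ of the last $m$ observations fall in $I$. In order of time, form from them $B=\lfloor\sqrt\nu/2\rfloor$ disjoint groups, the $b$-th of size

$$r_b=\lfloor\nu/(2b^2)\rfloor\ge2.$$

This is possible because $\sum_b1/(2b^2)<1$. For group $b$, divide $I$ into $\lceil L^2\rceil r_b^2$ equal subcells. Call the group *successful* if exactly one pair of its points shares a subcell. Let $Q_I$ be uniform on the shared subcell of the first successful group. If no group succeeds, let $Q_I$ be uniform on $I$.

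Condition on the $\sigma$-field $\mathcal G$ that records which $N$-cell contains each observation. The observations remain independent, and those in $I$ have density proportional to $f$.

Consider a group of size $r$, with $R=\lceil L^2\rceil r^2$ subcells of conditional probabilities $p_1,\dots,p_R$. Since $f\in\mathcal F$,

$$p_j\le L^2/R\le r^{-2},\qquad |p_j-p_l|\le N^{-s}r^{-2}.$$

The group succeeds in subcell $j$ with probability $\binom r2p_j^2u_j$, where $u_j$ is the probability that $r-2$ points occupy distinct subcells other than $j$. A union bound gives

$$u_j\ge1-\binom{r-1}2r^{-2}\ge\tfrac12.$$

Since $\sum p_j^2\ge1/R$, the probability of success is at least $p_*=1/(8\lceil L^2\rceil)$.

For $r\ge3$ and $j\ne l$, the configurations that avoid both $j$ and $l$ cancel in $u_j-u_l$. This leaves

$$u_j-u_l=(r-2)(p_l-p_j)v_{jl},$$

where $v_{jl}$ is the probability that $r-3$ points occupy distinct subcells other than $j$ and $l$. Thus

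$$|u_j-u_l|\le N^{-s}/r, \tag{5.6}$$

which is also true for $r=2$.

Let $u$ be the step function on $I$ with values $u_j$, and put $k=NR$. Given success, the average of $\gamma^\circ$ over the shared subcell has expectation

$$\frac{\int_I\gamma^\circ u\,\bar f_k^{\,2}}{\int_Iu\,\bar f_k^{\,2}}.$$

The denominator is at least $1/(2L^2N)$. In the numerator, write $u=u_1+(u-u_1)$ and apply (5.3) and (5.6). As $2(s+t)\le1$, the ratio is bounded in absolute value by

$$C\{(Nr^2)^{-s-t}+N^{-s-t}r^{-1}\}\le CN^{-s-t}r^{-2(s+t)}.$$

If no group succeeds, then $|Q_I(\gamma^\circ)|\le CN^{-s-t}$, by (5.3) with $k=N$. The groups are conditionally independent, and $r_b\ge\nu/(4b^2)$. Consequently,

$$\begin{aligned}|E\{Q_I(\gamma^\circ)\mid\mathcal G\}|&\le CN^{-s-t}\Big\{\sum_{b=1}^B(1-p_*)^{b-1}r_b^{-2(s+t)}+(1-p_*)^B\Big\}\\&\le CN^{-s-t}(1+\nu_I)^{-2(s+t)}.\end{aligned} \tag{5.7}$$

The variable $\nu_I$ is binomial with mean at least $m/(LN)$, so $E(1+\nu_I)^{-1}\le LN/m$. By Jensen's inequality, the right side of (5.7) has expectation at most $C(N/m^2)^{s+t}$. This accounts for the first term of (5.4). Given $\mathcal G$, the variables $Q_I(\gamma^\circ)$ are independent and bounded by $N^{-t}$, which gives the second term. ∎

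**Theorem 5.3.** For independent observations, and for all $0<s\le1$ and $0\le t\le1$,

$$R_n(1)\asymp n^{-\min(\alpha,\beta)}.$$

In particular, $R_n(1)=O(n^{-1/2})$ if and only if (1.5) holds.

**Proof.** The lower bound is (3.8). For the upper bound, note that $\Gamma_t\subset\Gamma_{t'}$ when $t'\le t$. If $s\ge1/2$, Theorem 4.1 therefore gives the rate $n^{-1/2}$.

If $s<1/2$, put $t'=\min\{t,s,1/2-s\}$. The pair $(s,t')$ satisfies (5.1), so Lemmas 5.1 and 5.2 give

$$R_n(1)\le C(n^{-\alpha}+n^{-\beta(s,t')}).$$

This is the assertion if $t'=t$. Otherwise $\beta(s,t')>\alpha$, because

$$\beta(s,s)=\frac{4s(2s+1)}{6s+1}>\frac{4s}{4s+1},\qquad \beta(s,\tfrac12-s)=\frac{2-2s}{3-2s}>\frac12. \tag{5.8}$$

In that case the bound is $Cn^{-\alpha}$, which suffices. ∎

The measure (5.5) is absolutely continuous. The optimal rate is therefore attained by an estimate of the form (1.2), although the function substituted need not integrate to one.

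## 6. Estimation Under Uniform Mixing

Dependent observations can coincide for reasons unrelated to $f^2$; for instance, a value may simply be repeated. We therefore count only coincidences between distant stretches, and select among them by von Neumann's rejection method.

**Lemma 6.1.** For every $A\ge1$, the conditions of Lemma 5.1 can be met with $m\asymp n/\log^3n$.

**Proof.** Put

$$\ell=\lceil7\log_2n\rceil,\qquad \Lambda=(8L+A)^2\ell^2,\qquad B=\lceil4L^2\Lambda\log n\rceil,\qquad m=\lfloor n/(8B)\rfloor.$$

Let $N$ be as in Section 5, and put $\lambda=N/\Lambda$ and $k=N\lfloor m^2/N^2\rfloor$. Then

$$m/2\le m^2/(2N)\le k\le m^2/N.$$

**(1) Construction.** The last half of the sample contains $2B$ stretches of length $m$, separated by $m$ observations. Pair them off, and form their pair measures $V_1,\dots,V_B$ of resolution $k$.

Let $Z_{b,I}$ be uniform variables on $(0,1)$, independent of one another and of the data. Let $\zeta_{b,I}$ be the indicator of $\{Z_{b,I}<\lambda V_b(I)\}$. Define $Q_I$ as the normalized restriction of $V_b$ to $I$, for the first $b$ with $\zeta_{b,I}=1$. If there is no such $b$, let $Q_I$ be uniform on $I$.

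By Lemma 2.1(b), making the stretches independent changes the left side of (5.4) by at most $CBm^{-2}\sum\tau_I$. This is permissible, since $Bm^{-2}\le m^{-1}\le(N/m^2)^{s+t}$. We assume independence from now on.

**(2) The acceptance probability.** Consider one pair measure $V=f'f''\,dx$. In its first stretch, apply Lemma 2.1(c) to the indicators of all $k$-cells and all $N$-cells. Outside an event of probability at most $(k+N)2^{-\ell}$,

$$f'\le(8L+A)\ell\,\frac mN,\qquad \int_If'\le(4L+A)\frac\ell N\quad\text{for all }I.$$

Given such a first stretch, apply Lemma 2.1(c) in the second stretch to $g=f'1_I$. The sum there equals $mV(I)$. It follows that $\lambda V(I)\le1$ for all $I$, except with total probability at most $(k+2N)2^{-\ell}\le3n^{-5}$. Since $V(I)\le k\le n^2$,

$$E[V(I);\ \lambda V(I)>1]\le3n^{-3}. \tag{6.1}$$

Also $EV(I)\ge1/(L^2N)$. Hence

$$\pi_I:=E\zeta_{b,I}\ge\lambda\{EV(I)-3n^{-3}\}\ge\frac1{2L^2\Lambda}. \tag{6.2}$$

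Let $\xi_{b,I}=\prod_{b'<b}(1-\zeta_{b',I})$. This variable is independent of stage $b$, and

$$\sum_bE\xi_{b,I}\le1/\pi_I,\qquad E\xi_{B+1,I}\le n^{-2}. \tag{6.3}$$

Cells in which nothing is accepted thus contribute at most $n^{-2}\sum\tau_I$ to (5.4).

**(3) The error.** Put $W_{b,I}=V_b(\gamma^\circ1_I)$ and $Y_{b,I}=\zeta_{b,I}W_{b,I}/V_b(I)$, with $Y_{b,I}=0$ when $\zeta_{b,I}=0$. What remains to be bounded is

$$\sum_{b=1}^B\sum_I\tau_I\,\xi_{b,I}Y_{b,I}. \tag{6.4}$$

Suppress the indices, and let $\bar Y=E(Y\mid V)=W/\max\{V(I),1/\lambda\}$. Split (6.4) into four sums according to

$$Y=(Y-\bar Y)+\lambda(W-EW)+(\bar Y-\lambda W)+\lambda EW.$$

Given $V_b$ and the earlier stages, the terms of the first sum at stage $b$ are centered and independent. All terms of that sum are therefore orthogonal. Since $EY^2\le\pi_IN^{-2t}$, (6.3) bounds its second moment by $N^{-2t}\sum\tau_I^2$.

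The second sum is a martingale in $b$. Apply (2.3), conditionally on the earlier stages, to the weight $\sum_I\tau_I\xi_{b,I}\gamma^\circ1_I$. Since $1/m+k/m^2\le2/N$, the second moment of this sum is at most

$$C\lambda^2N^{-2t-2}\sum_I\tau_I^2/\pi_I\le CN^{-2t}\sum_I\tau_I^2.$$

Finally, $|\bar Y-\lambda W|\le\lambda V(I)1\{\lambda V(I)>1\}$, and $|EW|\le CN^{-1}k^{-s-t}$ by (5.3). By (6.1)–(6.3), the last two sums together have expected absolute value at most

$$\sum_I\tau_I\frac\lambda{\pi_I}\big(3n^{-3}+CN^{-1}k^{-s-t}\big)\le Ck^{-s-t}\sum_I\tau_I.$$

As $k\ge m^2/(2N)$, these bounds prove (5.4). ∎

**Theorem 6.2.** For all $A\ge1$, $0<s\le1$ and $0\le t\le1$,

$$c\,(n^{-\alpha}+n^{-\beta})\le R_n(A)\le C\Big\{n^{-\alpha}+\Big(\frac{\log^3n}{n}\Big)^{\beta}\Big\}.$$

If $t=0$ or $\beta>\alpha$, then $R_n(A)\asymp n^{-\min(\alpha,\beta)}$.

**Proof.** The lower bound is (3.8). For the upper bound, repeat the proof of Theorem 5.3 with Lemma 6.1 in place of Lemma 5.2. When $t'<t$, the strict inequalities (5.8) absorb the logarithm. The last assertion follows from Theorem 4.1 if $t=0$, and from the displayed bounds if $\beta>\alpha$. ∎

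We have not determined whether a logarithmic factor is necessary when $A>1$, $t>0$ and $\beta\le\alpha$.
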